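# Sharp Frobenius and even Schatten norm estimates for Ritz subspaces of Hermitian problems in terms of eigenvalue errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the principal angles θ_j between the span of several consecutive Ritz vectors of a Hermitian matrix and an invariant subspace of the same or larger dimension. The only data are the error intervals of the wanted eigenvalues and the union F of those of the eigenvalues outside the invariant subspace. The wanted intervals may overlap, but must be disjoint from F. We obtain: (i) the largest value these data allow for Σ sin²θ_j and for a family of similar sums; (ii) the largest value they allow for Σ tan^{2ν}θ_j, for every positive integer ν; and (iii) a majorization estimate for all the angles. The first result strengthens an estimate of Ovtchinnikov and Reid. We also show that the second does not extend to weak majorization.

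**Keywords:** Hermitian eigenvalue problems, Rayleigh-Ritz procedure, principal angles, cluster robust error estimates.

## 1 Introduction

The subject of this report is the accuracy of Ritz vectors for the problem $Lx=\lambda x$, where $L$ is a real symmetric or Hermitian matrix of order $n$. The problem $Lx=\lambda Mx$ with positive-definite $M$ is covered by passing to $M^{-1/2}LM^{-1/2}$ and measuring angles in the $M$-scalar product.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues and $x_j$ orthonormal eigenvectors. Let $\tilde\lambda_1\le\dots\le\tilde\lambda_k$ and $\tilde x_j$ be the Ritz values and orthonormal Ritz vectors in a trial subspace of dimension $k<n$, and put $\delta_j=\tilde\lambda_j-\lambda_j$. The principal angles between subspaces with orthonormal bases $X$ and $Y$ are the arccosines of the singular values of $X^*Y$, listed in descending order. We write $A\le B$ if $B-A$ is positive semi-definite. A vector is *weakly majorized* by another if, for each $r$, the sum of its $r$ largest entries does not exceed the corresponding sum for the other.

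Ovtchinnikov & Reid (2010, (3.26)) convert eigenvalue errors into eigenvector errors as follows. If $\tilde\lambda_l<\lambda_{l+1}$, then the largest angle between $\mathrm{span}\{\tilde x_1,\dots,\tilde x_l\}$ and $\mathrm{span}\{x_1,\dots,x_l\}$ satisfies

$$\sin^2\theta_1\le\frac{1+\epsilon}{\lambda_{k+1}-\lambda_l}\sum_{j=1}^l\delta_j,\qquad \epsilon=4\,\frac{\lambda_{k+1}+\lambda_{l+1}-2\lambda_1}{(\lambda_{l+1}-\tilde\lambda_l)^2}\sum_{j=l+1}^k\delta_j. \tag{1.1}$$

Their proof, which builds on Ovtchinnikov (2006), gives the same bound for $\sum_j\sin^2\theta_j$. The merit of (1.1) is that the small gap after $\lambda_l$ enters only through $\epsilon$.

For a single Ritz vector, a sharp estimate that uses all the eigenvalue errors goes back to Weinberger (1960); the rational function of §2.1 is modelled on his product bound. Further estimates for vectors and subspaces are given by Knyazev (1986, §2.2). Liu & Vejchodský (2022) bound the largest angle for arbitrary approximations to a cluster, by a quantity that includes the width of the cluster. For rank-one perturbations, Gebert (2017) expresses the product of the cosines through a double integral of the spectral shift function, and an integral of the same form appears below. The estimates of Nakatsukasa (2020) and Cancès et al. (2020) use residuals, and so rest on different information. The majorization estimates of Knyazev & Argentati (2010) go in the opposite direction, from angles to eigenvalue errors.

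Our aim is to find the worst case for error measures that involve all the angles. It turns out to depend on the measure. For the Frobenius norm of the sines, the eigenvalue errors act separately. For the even Schatten norms of the tangents, they combine in groups, one for each level at which the error intervals overlap. We have not found either result in the literature. We also allow the invariant subspace to be larger than the Ritz subspace, so that no gap is needed immediately after the last wanted eigenvalue.

Section 2 reduces the question to one about two small matrices. Section 3 states the estimates and says in what sense they are sharp, and Section 4 compares them with (1.1). The proofs are collected in the appendix.

## 2 Reduction to a pair of small matrices

### 2.1 Error intervals

Let $a_1\le\dots\le a_{k+1}$ be lower bounds for the eigenvalues, $a_j\le\lambda_j$; the choice $a_j=\lambda_j$ is allowed. The *error intervals* are

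$$\Delta_j=[a_j,\tilde\lambda_j],\quad j\le k,\qquad \Delta_{k+1}=[a_{k+1},\infty).$$

We fix indices $1\le p\le q\le l\le k$ and assume throughout that

$$\tilde\lambda_q<a_{l+1},\qquad\text{and either } p=1 \text{ or } \tilde\lambda_{p-1}<a_p. \tag{2.1}$$

Put $d=q-p+1$. We estimate the angles $\theta_1\ge\dots\ge\theta_d$ between

$$\mathrm{span}\{\tilde x_p,\dots,\tilde x_q\}\quad\text{and}\quad\mathrm{span}\{x_p,\dots,x_l\}.$$

The setting of (1.1) is $p=1$, $q=l$, $a_j=\lambda_j$.

We call $\Delta_p,\dots,\Delta_q$ the *wanted intervals*, and denote by $F$ the union of the $\Delta_j$ with $j<p$ or $j>l$. By (2.1), $F$ does not meet $J=[a_p,\tilde\lambda_q]$. The wanted intervals and $F$ are the *data*. An estimate is *sharp* if, for any data, it becomes an equality for some matrix and trial subspace with these data.

Let $[\zeta_0,\infty)$ and $[\zeta_i,\tau_i]$, $i\ge1$, be the connected components of $F$, and define

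$$f(z)=(\zeta_0-z)\prod_{i\ge1}\frac{\zeta_i-z}{\tau_i-z}. \tag{2.2}$$

A one-point component contributes the factor 1. The function $f$ is positive outside $F$. Its zeros $\zeta$ and poles $\tau$ alternate, so that

$$f(z)=\text{const}-z+\sum_\tau\frac{\omega_\tau}{z-\tau},\qquad \frac1{f(z)}=\sum_\zeta\frac{w_\zeta}{\zeta-z}, \tag{2.3}$$

with $\omega_\tau>0$ and $w_\zeta=-1/f'(\zeta)>0$. For $E\subset J$ we put

$$\mu(E)=-\int_E\frac{f'(x)}{f(x)}\,dx=\int_E\int_F\frac{dy\,dx}{(y-x)^2}. \tag{2.4}$$

In particular, $\mu(\Delta_j)=\log\big(f(a_j)/f(\tilde\lambda_j)\big)$ for a wanted interval.

### 2.2 Admissible pairs

A pair of Hermitian matrices $A\le B$ of order $d$ is *admissible* if their eigenvalues, in ascending order, satisfy

$$a_{p-1+j}\le\lambda_j(A),\qquad \lambda_j(B)\le\tilde\lambda_{p-1+j},\qquad j=1,\dots,d.$$

Both spectra then lie in $J$, and (2.3) gives $0<f(B)\le f(A)$. We denote the eigenvalues of $f(B)^{-1}f(A)$ by $\rho_1\ge\dots\ge\rho_d\ge1$.

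**Theorem 1**

*(i) Under (2.1), there is an admissible pair such that $\sec^2\theta_j\le\rho_j$ for $j=1,\dots,d$.*

*(ii) Conversely, let $A\le B$ have their spectra in an interval disjoint from $F$. Then there is a problem with $l=q$, $a_j=\lambda_j$ and the same set $F$, whose wanted eigenvalues are those of $A$, whose wanted Ritz values are the eigenvalues of $B$, and for which $\sec^2\theta_j=\rho_j$ for all $j$.*

Both $k$ and $n$ have disappeared from the question, as have the intervals $\Delta_{q+1},\dots,\Delta_l$.

## 3 Error estimates

### 3.1 Sums of sines

**Theorem 2** *Under (2.1), every non-decreasing concave function $\varphi$ on $[0,\infty)$ satisfies*

$$\sum_{j=1}^d\varphi(\log\sec^2\theta_j)\le\sum_{j=p}^q\varphi\big(\mu(\Delta_j)\big). \tag{3.1}$$

*In particular,*

$$\sum_{j=1}^d\sin^2\theta_j\le\sum_{j=p}^q\left(1-\frac{f(\tilde\lambda_j)}{f(a_j)}\right). \tag{3.2}$$

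*These estimates are sharp, and one problem attains all of them.*

Estimate (3.2) is the case $\varphi(s)=1-e^{-s}$. Other choices give the largest value of $\sum_j\sin^{\nu}\theta_j$ for $0<\nu\le2$, and the smallest value of $\prod_j\cos\theta_j$. The squared geodesic distance $\sum_j\theta_j^2$ is covered as well, because the derivative of $\theta^2$ with respect to $\log\sec^2\theta$ is the decreasing function $\theta/\tan\theta$.

### 3.2 Sums of tangents

Measures that give more weight to the large angles depend on how the wanted intervals overlap. Put

$$\xi(x)=\#\{j:\ p\le j\le q,\ a_j\le x<\tilde\lambda_j\},\qquad E_r=\{x:\ \xi(x)\ge r\},\quad r=1,\dots,d.$$

**Theorem 3** *Under (2.1),*

$$\sum_{j=1}^r\log\sec^2\theta_j\le\sum_{j=1}^r\mu(E_j),\qquad r=1,\dots,d. \tag{3.3}$$

*This is sharp for $r=d$, and for every $r$ if $F$ is a half-line.*

It follows that $(\tan^2\theta_j)$ is weakly majorized by $(e^{\mu(E_j)}-1)$, which bounds every unitarily invariant norm of $\mathrm{diag}(\tan^2\theta_j)$.

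To obtain sharp estimates for any $F$, we attach a matrix to each level. Write $E_r=\bigcup_i[\alpha_i,\beta_i)$ with $\alpha_1<\beta_1<\alpha_2<\cdots$, and define $\chi_r$ and $\kappa_i>0$ by

$$\chi_r(z)=\prod_i\frac{z-\beta_i}{z-\alpha_i}=1-\sum_i\frac{\kappa_i^2}{z-\alpha_i}.$$

Let $\Gamma_r$ have one row for each $\alpha_i$, one column for each zero $\zeta$ of $f$, and entries

$$(\Gamma_r)_{i\zeta}=\frac{\kappa_i}{\zeta-\alpha_i}\sqrt{\frac{f(\alpha_i)\,w_\zeta}{\chi_r(\zeta)}}. \tag{3.4}$$

If $E_r$ is empty, we set $\Gamma_r=0$. The following is our main result.

**Theorem 4** *Under (2.1), for every positive integer $\nu$,*

$$\sum_{j=1}^d\tan^{2\nu}\theta_j\le\sum_{r=1}^d\mathrm{Tr}\,(\Gamma_r\Gamma_r^T)^\nu. \tag{3.5}$$

*These estimates are sharp, and one problem attains all of them.*

For $\nu=1$ the right-hand side is the sum of the squares of the numbers (3.4). Letting $\nu\to\infty$ gives $\tan\theta_1\le\max_r\|\Gamma_r\|$ in the spectral norm, with equality for the same problem.

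### 3.3 The extent of sharpness

The data do not record how many error intervals cover a point of $F$, and our extremal problems have multiple eigenvalues in $F$. When the wanted intervals do not overlap, Theorem 4 is sharp without this freedom.

**Proposition 1** *Assume (2.1), $l=q$, $a_j=\lambda_j$ and $\xi\le1$. Then the given matrix $L$ has a trial subspace with the same $k$ Ritz values for which (3.5) is an equality for all $\nu$.*

We make no such claim, with the whole spectrum and all the Ritz values prescribed, for overlapping wanted intervals or for Theorem 2.

One might expect (3.5) to come from a majorization between the squared tangents and the squared singular values of $\bigoplus_r\Gamma_r$. It does not.

**Proposition 2** *There is a problem satisfying (2.1), with $d=4$, for which $\tan^2\theta_1+\tan^2\theta_2$ exceeds the sum of the two largest eigenvalues of $\bigoplus_r\Gamma_r\Gamma_r^T$.*

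We do not know whether (3.5) holds for non-integer $\nu>1$.

## 4 Comparisons with other estimates

Let $p=1$ and $a_j=\lambda_j$. For $j\le q$, the inner integral in (2.4) is at most the sum of the integrals over $\Delta_{l+1},\dots,\Delta_{k+1}$. Evaluating these gives

$$\frac{f(\tilde\lambda_j)}{f(\lambda_j)}\ge\left(1-\frac{\delta_j}{\lambda_{k+1}-\lambda_j}\right)\prod_{i=l+1}^k\left(1-\frac{\delta_i\delta_j}{(\lambda_i-\lambda_j)(\tilde\lambda_i-\tilde\lambda_j)}\right),$$

where each factor lies in $(0,1]$. For $q=l=1$ and disjoint intervals, the right-hand side is Weinberger's bound for $\cos^2\theta_1$. By (3.2), the single assumption $\tilde\lambda_q<\lambda_{l+1}$ now yields

$$\sum_{j=1}^q\sin^2\theta_j\le\sum_{j=1}^q\delta_j\left(\frac1{\lambda_{k+1}-\lambda_j}+\sum_{i=l+1}^k\frac{\delta_i}{(\lambda_i-\lambda_j)(\tilde\lambda_i-\tilde\lambda_j)}\right). \tag{4.1}$$

For $q=l$, this implies (1.1) with $\epsilon$ replaced by

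$$\frac{\lambda_{k+1}-\lambda_l}{(\lambda_{l+1}-\lambda_l)(\tilde\lambda_{l+1}-\tilde\lambda_l)}\sum_{i=l+1}^k\delta_i\ \le\ \frac\epsilon4 .$$

Thus even the weakened form (4.1) is never worse than (1.1). It also stays bounded as $\tilde\lambda_l$ approaches $\lambda_{l+1}$, whereas $\epsilon$ grows without limit unless $\delta_{l+1}=\dots=\delta_k=0$.

A small example shows that the worst cases in Theorems 2 and 4 differ. Take $q=l=k=2$, eigenvalues $0,1,4,\dots$ and Ritz values $2,3$. Then $f(z)=4-z$, $E_1=[0,3)$ and $E_2=[1,2)$.

| | $\cos^2\theta_1,\ \cos^2\theta_2$ | $\sin^2\theta_1$ | $\sum\sin^2\theta_j$ | $\sum\tan^2\theta_j$ |
|---|---|---|---|---|
| extremal problem of Theorem 2 | 1/3, 1/2 | 2/3 | **7/6** | 3 |
| extremal problem of Theorem 4 | 1/4, 2/3 | **3/4** | 13/12 | **7/2** |
| bound (1.1) | | 4/3 | 4/3 | |

The bold entries are the largest values possible for these data.

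## A Auxiliary results

### A.1 Section 2.2

The first lemma is the classical inertia argument behind the bounds of Lehmann (1963).

**Lemma 1** *Let $V=[\tilde x_1,\dots,\tilde x_k]$ and $\tilde\Lambda=V^*LV$. If the real number $\tau$ lies in none of $\Delta_1,\dots,\Delta_{k+1}$, then $V^*(L-\tau)^{-1}V\ge(\tilde\Lambda-\tau)^{-1}$.*

**Proof.** We have $\tau<\lambda_{k+1}$, and $\lambda_j$ and $\tilde\lambda_j$ lie on the same side of $\tau$ for $j\le k$. Hence $L-\tau$ and $\tilde\Lambda-\tau$ are non-singular and have equally many negative eigenvalues. Complete $V$ to a unitary matrix. In this basis, the Schur complement $\Sigma$ of $\tilde\Lambda-\tau$ in $L-\tau$ is therefore positive definite. By block inversion, the difference of the two sides has the form $Z^*\Sigma^{-1}Z$. **QED**

The same computation gives $U^*Z^{-1}U\ge(U^*ZU)^{-1}$ when $Z>0$ and $U^*U=I$.

We also need a change of variable. Put $b=a_{l+1}$, and choose $c<a_p$ so that $[c,a_p]$ does not meet $F$. The functions

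$$v(z)=\frac{b-z}{z-c},\qquad u(h)=c+\frac{b-c}{1+h}$$

are mutually inverse maps between $(c,b)$ and $(0,\infty)$. Both reverse the order of Hermitian matrices with spectra in these intervals.

Let $z$ run from $b$ to $+\infty$ and then from $-\infty$ to $c$. Then $-v(z)$ increases from $0$ to $\infty$. The zeros and poles of $f$, including the pole at infinity, are met alternately, starting with a zero. Hence

$$\psi(h):=f(u(h))=f(c)\prod_{i=1}^{n_0}\frac{h+s_i}{h+t_i},\qquad 0\le s_1<t_1<\dots<s_{n_0}<t_{n_0}. \tag{A.1}$$

The residues of $\psi$ are negative, so $\psi$ is operator monotone on $[0,\infty)$, where it is also non-negative. For such functions Hansen (1980) proved that

$$Z^*\psi(H)Z\le\psi(Z^*HZ)\quad\text{if } H\ge0,\ \|Z\|\le1. \tag{A.2}$$

Padding with zero columns extends (A.2) to matrices $Z$ with more rows than columns.

**Proof of Theorem 1(i).** Replace every $\tau_i$ in (2.2) by $\tau_i+\eta$, with small $\eta>0$. The set of admissible pairs is compact and does not depend on $\eta$. It is therefore enough to prove the claim for the modified $f$ and let $\eta\to0$.

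After this change, $f(b)=0$ and $f\le0$ on $F$. The poles of $f$ lie outside $F$, and each is either less than $a_p$ or greater than $\tilde\lambda_l$. Thus Lemma 1 applies at every pole.

The function $g=f/v$ is non-negative on $F$. It is the sum of a polynomial of degree at most one and the terms $\omega_\tau v(\tau)^{-1}(z-\tau)^{-1}$, where $v(\tau)<0$. Lemma 1 and (2.3) give

$$V^*f(L)V\ge f(\tilde\Lambda),\qquad V^*g(L)V\le g(\tilde\Lambda). \tag{A.3}$$

The eigenvalues of $L$ in $(c,b)$ are $\lambda_p,\dots,\lambda_{l'}$ for some $l'$ with $q\le l'\le l$. All the others lie in $F$; for $l'<j\le l$ this is because $b\le\lambda_j\le\lambda_{l+1}$. Put

$$\Lambda=\mathrm{diag}(\lambda_p,\dots,\lambda_{l'}),\quad D=\mathrm{diag}(\tilde\lambda_p,\dots,\tilde\lambda_q),\quad C=[x_p,\dots,x_{l'}]^*[\tilde x_p,\dots,\tilde x_q].$$

Since $l'\le l$, the $j$-th smallest eigenvalue of $C^*C$ is at most $\cos^2\theta_j$. Take principal submatrices in (A.3) and drop the contribution of the eigenvalues in $F$. This gives

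$$C^*f(\Lambda)C\ge f(D),\qquad C^*g(\Lambda)C\le g(D).$$

In terms of $W=f(\Lambda)^{1/2}Cf(D)^{-1/2}$, these read $W^*W\ge I$ and $W^*v(\Lambda)^{-1}W\le v(D)^{-1}$.

Write $W=UR$ with $U^*U=I$ and $R\ge I$, and set

$$H=Rv(D)R,\qquad H'=U^*v(\Lambda)U,\qquad A=u(H'),\qquad B=u(H).$$

Then $(H')^{-1}\le U^*v(\Lambda)^{-1}U\le H^{-1}$, so $H\le H'$ and $A\le B$. By interlacing, the $j$-th largest eigenvalue of $H'$ is at most $v(\lambda_{p-1+j})$. That of $H$ is at least $v(\tilde\lambda_{p-1+j})$, because $H$ is similar to $v(D)^{1/2}R^2v(D)^{1/2}\ge v(D)$. Hence $(A,B)$ is admissible.

Applying (A.2) with $Z=U$ and with $Z=R^{-1}$, we obtain

$$U^*f(\Lambda)^{-1}U\ge(U^*f(\Lambda)U)^{-1}\ge f(A)^{-1},\qquad R^{-1}f(B)R^{-1}\le f(D).$$

The first of these gives $C^*C\ge f(D)^{1/2}Rf(A)^{-1}Rf(D)^{1/2}$. The matrix on the right has the same eigenvalues as

$$f(A)^{-1/2}Rf(D)Rf(A)^{-1/2}\ \ge\ f(A)^{-1/2}f(B)f(A)^{-1/2}.$$

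Therefore $\cos^2\theta_j\ge1/\rho_j$. **QED**

**Proof of Theorem 1(ii).** Write $B=A+KK^*$, where $K$ has $d'\ge1$ columns, and put $\Phi(z)=I+K^*(A-z)^{-1}K$. At a zero $\zeta$ of $f$, either $A>\zeta$ or $B<\zeta$, and in both cases $\Phi(\zeta)>0$. Put $N_\zeta=(w_\zeta\Phi(\zeta))^{1/2}$ and define, with one lower block for each $\zeta$,

$$L=A\oplus\bigoplus_\zeta\zeta I_{d'},\qquad N=\begin{bmatrix}f(A)^{-1/2}K\\ (N_\zeta)_\zeta\end{bmatrix},\qquad Y=\begin{bmatrix}f(A)^{-1/2}\\ (N_\zeta K^*(B-\zeta)^{-1})_\zeta\end{bmatrix}.$$

The matrix $N$ has full column rank. We take $\ker N^*$ as the trial subspace.

By (2.3) and the resolvent identity,

$$N^*(L-z)^{-1}N=\sum_\zeta w_\zeta\left(K^*(\zeta-A)^{-1}(A-z)^{-1}K+\frac{\Phi(\zeta)}{\zeta-z}\right)=\frac{\Phi(z)}{f(z)}.$$

This vanishes at each finite pole $\tau$ of $f$. The columns of $(L-\tau)^{-1}N$ thus lie in the trial subspace, and their residuals are orthogonal to it. They are $d'$ independent Ritz vectors with Ritz value $\tau$.

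Next, $LY-YB=-NK^*$. The identity $\Phi(\zeta)K^*(B-\zeta)^{-1}=K^*(A-\zeta)^{-1}$ and (2.3) give

$$N^*Y=0,\qquad Y^*Y=f(A)^{-1}+\sum_\zeta w_\zeta\big((A-\zeta)^{-1}-(B-\zeta)^{-1}\big)=f(B)^{-1}.$$

Hence $Yf(B)^{1/2}$ is an orthonormal basis of a span of Ritz vectors whose Ritz values are the eigenvalues of $B$. Since $f$ has one more zero than it has finite poles, a dimension count shows that all Ritz values have been found.

The error intervals are $[\lambda_j(A),\lambda_j(B)]$ and copies of the non-degenerate components of $F$. For each one-point component we append an exact eigenvector to both the space and the trial subspace. The cosines of the angles are the singular values of the top block $f(A)^{-1/2}f(B)^{1/2}$ of $Yf(B)^{1/2}$, as required. **QED**

### A.2 Section 3.1

We use the theorem of Gel'fand, Naimark and Lidskii (Bhatia 1997, §III.4). It states that, for positive-definite $H$ and $H'$, the vector $(\log\lambda_j(H')-\log\lambda_j(H))_j$ is weakly majorized by the logarithms of the eigenvalues of $H^{-1}H'$, and that the two vectors have equal sums.

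**Proof of Theorem 2.** Take the pair of Theorem 1(i), and apply the quoted theorem to $H=f(B)$, $H'=f(A)$. Since $f$ decreases on $J$, the first vector has the entries

$$\gamma_j=\mu\big([\lambda_j(A),\lambda_j(B)]\big)\le\mu(\Delta_{p-1+j}).$$

As $\varphi$ is non-decreasing and concave,

$$\sum_j\varphi(\log\sec^2\theta_j)\le\sum_j\varphi(\log\rho_j)\le\sum_j\varphi(\gamma_j)\le\sum_{j=p}^q\varphi(\mu(\Delta_j)).$$

Equality holds for the problem that Theorem 1(ii) produces from $A=\mathrm{diag}(a_p,\dots,a_q)$ and $B=\mathrm{diag}(\tilde\lambda_p,\dots,\tilde\lambda_q)$. **QED**

### A.3 Section 3.2

Let $0<H\le H'=H+KK^*$, where $K$ has $d$ columns. The spectral shift function of this pair is

$$\xi_{H,H'}(h)=\#\{j:\ \lambda_j(H)\le h<\lambda_j(H')\}.$$

Put $G(s)=I+K^*(H+s)^{-1}K$ for $s\ge0$, and $G(\infty)=I$. We have the matrix case of Krein's formula,

$$\log\det G(s)=\log\frac{\det(H'+s)}{\det(H+s)}=\int\frac{\xi_{H,H'}(h)}{h+s}\,dh. \tag{A.4}$$

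For $s\le t$, let $\ell_1(s,t)\ge\dots\ge\ell_d(s,t)\ge0$ be the logarithms of the eigenvalues of $G(t)^{-1}G(s)$.

**Lemma 2** *For $0\le s\le t\le\infty$ and $r=1,\dots,d$,*

$$\sum_{j=1}^r\ell_j(s,t)\le\int\min\{\xi_{H,H'}(h),r\}\left(\frac1{h+s}-\frac1{h+t}\right)dh.$$

**Proof.** Let $Z$ be an orthonormal basis of the span of eigenvectors of $G(t)^{-1}G(s)$ for its $r$ largest eigenvalues. The left-hand side equals

$$\log\det Z^*G(s)Z-\log\det Z^*G(t)Z.$$

Now $Z^*G(\cdot)Z$ is the function $G$ of the pair $H$, $H''=H+KZZ^*K^*$. We have $\xi_{H,H''}\le\xi_{H,H'}$ because $H''\le H'$, and $\xi_{H,H''}\le r$ because $H''-H$ has rank at most $r$. It remains to apply (A.4) to this pair. **QED**

The next lemma is the central step. With $\psi$ as in (A.1), put $\Omega(H,H')=\psi(H)^{-1}\psi(H')-I$.

**Lemma 3** *Let $0<H_r\le H_r'$, $r=1,\dots,d$, be pairs with $\mathrm{rank}(H_r'-H_r)\le1$. Suppose that their spectral shift functions are the indicators of nested sets $\mathcal E_1\supset\dots\supset\mathcal E_d$. If $0<H\le H'$ have order $d$ and $\xi_{H,H'}\le\sum_r\xi_{H_r,H_r'}$ almost everywhere, then for every positive integer $\nu$*

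$$\mathrm{Tr}\,\Omega(H,H')^\nu\le\sum_{r=1}^d\mathrm{Tr}\,\Omega(H_r,H_r')^\nu .$$

**Proof.** We express the trace through $G$, expand it with non-negative coefficients, and compare term by term. The constant factor in $\psi$ cancels, so we take it to be 1. The first two steps apply to a pair of any order, provided that $K$ has $d$ columns.

*Step 1.* Let $e$ be the vector with entries $e_i=\sqrt{t_i-s_i}$. Let $S$ be upper triangular, with diagonal entries $s_i$ and entries $-e_ie_j$ above the diagonal. Then $T=S+ee^T$ is lower triangular, with diagonal entries $t_i$ and entries $e_ie_j$ below the diagonal. Consequently

$$\psi(h)=\frac{\det(h+S)}{\det(h+T)}=1-e^T(h+T)^{-1}e,\qquad e^T(h+T)^{-1}=\psi(h)\,e^T(h+S)^{-1}.$$

We pass to block matrices, writing $S,T,e$ for $S\otimes I$, $T\otimes I$, $e\otimes I$, and $H,H',K$ for $I\otimes H$, $I\otimes H'$, $I\otimes K$. The two identities give

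$$\psi(H')-\psi(H)=e^T(H+T)^{-1}KK^*(H'+T)^{-1}e,$$

$$\Omega(H,H')=\big[e^T(H+S)^{-1}K\big]\,\big[K^*(H'+T)^{-1}e\big].$$

Define $G(S)=I+K^*(H+S)^{-1}K$, and $G(T)$ likewise. Then

$$G(T)^{-1}=I-K^*(H'+T)^{-1}K,\qquad K^*(H'+T)^{-1}=G(T)^{-1}K^*(H+T)^{-1},$$

$$(H+T)^{-1}ee^T(H+S)^{-1}=(H+S)^{-1}-(H+T)^{-1}.$$

The product of the two brackets in the reverse order is therefore $G(T)^{-1}(G(S)-G(T))$, and

$$\mathrm{Tr}\,\Omega(H,H')^\nu=\mathrm{Tr}\,\big(G(T)^{-1}G(S)-I\big)^\nu. \tag{A.5}$$

*Step 2.* The matrix $G(S)$ is block upper triangular with diagonal blocks $G(s_i)$, and $G(T)^{-1}$ is block lower triangular with diagonal blocks $G(t_i)^{-1}$. For $i<j$, summing the finite Neumann series gives

$$\big((h+S)^{-1}\big)_{ij}=\frac{e_ie_j}{h+s_i}\left[\frac1{h+s_j}\prod_{i<m<j}\frac{h+t_m}{h+s_m}\right],$$

$$-\big((h+T)^{-1}\big)_{ji}=\frac{e_ie_j}{h+t_j}\left[\frac1{h+t_i}\prod_{i<m<j}\frac{h+s_m}{h+t_m}\right].$$

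In each bracket the zeros lie strictly between consecutive poles, so all residues are positive. We expand the brackets in partial fractions and substitute $H$ and $H'$, respectively, for $h$. The result is

$$G(S)_{ij}=\sum_{i<m\le j}c_{ijm}\big(G(s_i)-G(s_m)\big),\qquad \big(G(T)^{-1}\big)_{ji}=\sum_{i\le m<j}c'_{ijm}\big(G(t_j)^{-1}-G(t_m)^{-1}\big),$$

with positive coefficients that depend only on $\psi$.

For $s\le t$ put

$$P(s,t)=G(t)^{-1/2}G(s)^{1/2},\qquad Q(s,t)=G(t)^{-1/2}\big(G(s)-G(t)\big)G(s)^{-1/2}.$$

Since $Q=P-(P^*)^{-1}$, the singular values of $P$ and $Q$ are, respectively,

$$\exp\big(\ell_j(s,t)/2\big)\quad\text{and}\quad 2\sinh\big(\ell_j(s,t)/2\big). \tag{A.6}$$

Let $\mathcal G_S$, $\mathcal G_T$, $\mathcal P$ and $\mathcal Q$ be block diagonal, with blocks $G(s_i)$, $G(t_i)$, $P(s_i,t_i)$ and $Q(s_i,t_i)$. Then

$$G(S)=\mathcal G_S^{1/2}(I+\mathcal U)\mathcal G_S^{1/2},\qquad G(T)^{-1}=\mathcal G_T^{-1/2}(I+\mathcal L)\mathcal G_T^{-1/2},$$

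where the only non-zero blocks of $\mathcal U$ and $\mathcal L$ are, for $i<j$,

$$\mathcal U_{ij}=\sum_{i<m\le j}c_{ijm}\,Q(s_i,s_m)^*P(s_m,s_j)^*,\qquad \mathcal L_{ji}=\sum_{i\le m<j}c'_{ijm}\,Q(t_m,t_j)P(t_i,t_m).$$

Thus $G(T)^{-1}G(S)-I$ is similar to

$$(I+\mathcal L)\mathcal P(I+\mathcal U)\mathcal P^*-I=\mathcal Q\mathcal P^*+\mathcal P\,\mathcal U\mathcal P^*+\mathcal L\mathcal P(I+\mathcal U)\mathcal P^*.$$

No minus sign remains. By (A.5), $\mathrm{Tr}\,\Omega(H,H')^\nu$ is a finite linear combination of traces $\mathrm{Tr}(X_1\cdots X_m)$. Each factor $X_i$ is some $P(s,t)$ or $Q(s,t)$ with $s\le t$, or the adjoint of one. The coefficients are non-negative and depend only on $\psi$ and $\nu$.

*Step 3.* Apply the same expansion to the pair $\bigoplus_rH_r$, $\bigoplus_rH_r'$, choosing the $r$-th column of $K$ to be supported in the $r$-th summand. We mark the quantities for this pair by a superscript 0. The matrix $G^0(s)$ is diagonal, and by (A.4) its $r$-th entry is $\exp\int_{\mathcal E_r}(h+s)^{-1}dh$. As the sets are nested,

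$$\ell_r^0(s,t)=\int_{\mathcal E_r}\left(\frac1{h+s}-\frac1{h+t}\right)dh,$$

and every factor $X_i^0$ is diagonal with non-negative, non-increasing entries.

By Lemma 2, $\ell(s,t)$ is weakly majorized by $\ell^0(s,t)$. Both functions in (A.6) are increasing and convex for $\ell\ge0$. Hence the singular values $\sigma_j(X_i)$, in descending order, are weakly majorized by the $\sigma_j(X_i^0)$. It follows that

$$|\mathrm{Tr}(X_1\cdots X_m)|\le\sum_{j=1}^d\prod_{i=1}^m\sigma_j(X_i)\le\sum_{j=1}^d\prod_{i=1}^m\sigma_j(X_i^0)=\mathrm{Tr}(X_1^0\cdots X_m^0).$$

The first inequality is the standard consequence of Horn's inequalities for the singular values of a product (Bhatia 1997, Chapters III and IV). For the second, replace one factor at a time and sum by parts; the product of the other factors is non-negative and non-increasing in $j$. Summing over the expansion completes the proof. **QED**

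We now construct the extremal pair. For a non-empty level $E_r$, in the notation of §3.2, put

$$A_r=\mathrm{diag}(\alpha_i),\qquad B_r=A_r+\kappa\kappa^T.$$

Then $\det(z-B_r)/\det(z-A_r)=\chi_r(z)$, so the eigenvalues of $B_r$ are the $\beta_i$. The Sherman-Morrison formula gives

$$(\zeta-B_r)^{-1}-(\zeta-A_r)^{-1}=\chi_r(\zeta)^{-1}(\zeta-A_r)^{-1}\kappa\kappa^T(\zeta-A_r)^{-1}.$$

By (2.3), therefore,

$$f(A_r)^{1/2}f(B_r)^{-1}f(A_r)^{1/2}-I=\Gamma_r\Gamma_r^T. \tag{A.7}$$

Suppose that $x$ is the left end of $n_1$ wanted intervals and the right end of $n_2$. Then $\xi$ jumps by $n_1-n_2$ at $x$. Thus $x$ occurs $\max(n_1-n_2,0)$ times in the spectrum of $\bigoplus_rA_r$, and $\max(n_2-n_1,0)$ times in that of $\bigoplus_rB_r$. For each such $x$, append $\min(n_1,n_2)$ diagonal entries $x$ to both sums. The resulting pair $(A^0,B^0)$ has exactly the spectra $a_p,\dots,a_q$ and $\tilde\lambda_p,\dots,\tilde\lambda_q$. Theorem 1(ii) turns it into a problem with the given data. By (A.7), the non-zero tangents for this problem are the non-zero singular values of the $\Gamma_r$.

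**Proof of Theorem 3.** Take the pair of Theorem 1(i), and put $H=f(B)$, $H'=f(A)$, $K=(H'-H)^{1/2}$. The eigenvalues of $G(0)$ are the $\rho_j$. By admissibility, $\xi_{H,H'}$ vanishes outside $f(J)$, and $\xi_{H,H'}(f(x))\le\xi(x)$ for almost all $x\in J$. Lemma 2 with $s=0$, $t=\infty$ and the substitution $h=f(x)$ give

$$\sum_{j=1}^r\log\rho_j\le\int_J\min\{\xi,r\}\,d\mu=\sum_{j=1}^r\mu(E_j),$$

which implies (3.3).

Since $\det\big(f(B_r)^{-1}f(A_r)\big)=e^{\mu(E_r)}$, the pair $(A^0,B^0)$ gives equality for $r=d$. If $F$ is a half-line, each $\Gamma_r$ has one column. Each level then contributes at most one non-zero angle, and equality holds for all $r$. **QED**

**Proof of Theorem 4.** Take the pair of Theorem 1(i), and put

$$H=v(B),\quad H'=v(A),\qquad H_r=v(B_r),\quad H_r'=v(A_r),$$

with $H_r=H_r'=1$ for an empty level. For a non-empty level,

$$H_r'-H_r=(b-c)\big((A_r-c)^{-1}-(B_r-c)^{-1}\big)$$

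is positive semi-definite of rank one, and $\mathcal E_r=v(E_r)$ up to end points. Admissibility gives $\xi_{H,H'}\le\sum_r\xi_{H_r,H_r'}$ almost everywhere. Lemma 3 and (A.7) now yield

$$\sum_j\tan^{2\nu}\theta_j\le\sum_j(\rho_j-1)^\nu=\mathrm{Tr}\,\Omega(H,H')^\nu\le\sum_r\mathrm{Tr}\,(\Gamma_r\Gamma_r^T)^\nu .$$

The problem built from $(A^0,B^0)$ gives equality for every $\nu$. **QED**

### A.4 Section 3.3

For lists of $n$ numbers $\lambda_j$ and $k$ numbers $\tilde\lambda_j$, put

$$\Xi(x)=\#\{j:\lambda_j\le x\}-\#\{j:\tilde\lambda_j\le x\}.$$

Cauchy's interlacing inequalities are equivalent to $0\le\Xi\le n-k$. By Fan & Pall (1957), they are necessary and sufficient for a Hermitian matrix with eigenvalues $\lambda_j$ to have a trial subspace with Ritz values $\tilde\lambda_j$.

**Proof of Proposition 1.** If $E_1$ is empty, both sides of (3.5) vanish. Otherwise, since $l=q$, the set where $\Xi\ge1$ is the union of $E_1$, the intervals $[\zeta_i,\tau_i)$ and $[\zeta_0,\infty)$.

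Apply the construction of Theorem 1(ii) to $(A_1,B_1)$ with $K=\kappa$, without appending exact eigenvectors. It gives a matrix whose eigenvalues are the left ends of the components of this set. The trial subspace has codimension one, and its Ritz values are the finite right ends. The non-zero tangents are the non-zero singular values of $\Gamma_1$.

Removing these eigenvalues and Ritz values from the given lists lowers $\Xi$ by one wherever it is positive. The remaining lists thus satisfy the interlacing inequalities for codimension $n-k-1$, and are realized by a second problem. The direct sum of the two problems has the given Ritz values, and its matrix is unitarily similar to $L$. Its angles include those of the first summand. As $\Gamma_r=0$ for $r>1$, equality holds in (3.5). **QED**

**Proof of Proposition 2.** Let $F=[\zeta_1,\tau_1]\cup[\zeta_0,\infty)$ with $\zeta_1<\tau_1<\zeta_0$, and take distinct $z_0,z_1,z_2<\zeta_1$. Let $g_i\in\mathbb R^2$ have the entries $\sqrt{f(z_i)w_\zeta}/(\zeta-z_i)$, with $g_0$ multiplied in addition by a parameter $\kappa_0>0$. These vectors have positive entries and are pairwise linearly independent.

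The matrix $\Sigma=\sum_ig_ig_i^T$ has two distinct eigenvalues. The smaller one stays between two positive constants as $\kappa_0$ varies, so we can choose $\kappa_0$ to make it equal to $\|g_0\|^2$. Let $x$ be the corresponding unit eigenvector. Interchanging $z_1$ and $z_2$ if necessary, we have $x^Tg_1\ne0$.

Let $e_1,e_2$ be the coordinate vectors of $\mathbb R^2$ and $y=(\cos\varepsilon,\sin\varepsilon)^T$. For small $\eta>0$, apply Theorem 1(ii) to

$$A=\mathrm{diag}(z_0,z_0,z_1,z_2),\qquad B=A+\eta KK^T,\qquad K^T=[\kappa_0e_1,\ \kappa_0e_2,\ y,\ e_1].$$

As $\eta\to0$, by (2.3), the matrix $\eta^{-1}\big(f(A)^{1/2}f(B)^{-1}f(A)^{1/2}-I\big)$ tends to the Gram matrix of $g_0\otimes e_1$, $g_0\otimes e_2$, $g_1\otimes y$ and $g_2\otimes e_1$. Hence the numbers $\eta^{-1}\tan^2\theta_j$ tend to the eigenvalues of

$$\mathcal M(\varepsilon)=g_0g_0^T\otimes I+g_1g_1^T\otimes yy^T+g_2g_2^T\otimes e_1e_1^T.$$

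Up to $\mathcal O(\eta^2)$, the eigenvalues of $B$ are $z_0+\eta\kappa_0^2$ (twice), $z_1+\eta$ and $z_2+\eta$. By (3.4),

$$\eta^{-1}\Gamma_1^T\Gamma_1\to\Sigma,\qquad \eta^{-1}\Gamma_2^T\Gamma_2\to g_0g_0^T,$$

and the other levels are empty. Together these two limits have the eigenvalues of $\mathcal M(0)$.

We have $\mathcal M'(0)=g_1g_1^T\otimes(e_1e_2^T+e_2e_1^T)$. The largest eigenvalue of $\mathcal M(0)$ is simple, with eigenvector in $\mathbb R^2\otimes e_1$, so it changes by $\mathcal O(\varepsilon^2)$. The next eigenvalue is double, with eigenvectors $x\otimes e_1$ and $g_0\otimes e_2/\|g_0\|$. In this basis the compression of $\mathcal M'(0)$ has zero diagonal and the off-diagonal entry

$$(x^Tg_1)(g_1^Tg_0)/\|g_0\|\ne0.$$

The second largest eigenvalue therefore increases by a positive multiple of $|\varepsilon|$, up to $\mathcal O(\varepsilon^2)$. Choosing first $\varepsilon\ne0$ and then $\eta$ small enough gives the required problem. **QED**
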